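# NEVANLINNA–PICK INTERPOLATION WITH DEGREE CONSTRAINT BY REPEATED SPECTRAL FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Pick matrix is positive definite, the Nevanlinna–Pick interpolants of degree at most $n$ are parameterized by their spectral zeros. We ask whether the interpolant with given spectral zeros can be computed by spectral factorization alone. Finitely many factorizations do not suffice: for $n\ge3$, rational nodes and a dense set of real rational data, no finite number of Riccati equations of order less than $2^{n-1}$ produces it. On the other hand, alternating Lagrange interpolation and spectral factorization converges to it from every initial point, even when spectral zeros lie on the unit circle. If the interpolant, in bounded-real form, has norm $\gamma<1$, a weighted squared error decays at least like $(1-(1-\gamma^2)^2/12)^k$, regardless of $n$. Both convergence results hold for Sarason's problem with an arbitrary inner function. For matrix data at finitely many nodes and a coercive scalar weight, alternating left and right factorizations also converges geometrically.

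## 1. Introduction

Let $z_0,\dots,z_n$ be distinct points of the open unit disc $\mathbb D$, and let $w_0,\dots,w_n$ be values for which the Pick matrix $[(1-w_j\bar w_\ell)/(1-z_j\bar z_\ell)]$ is positive definite. We are concerned with the functions $s$ such that

(i) $s(z_j)=w_j$ for $j=0,\dots,n$,

(ii) $s$ is analytic and $|s|\le1$ in $\mathbb D$, and

(iii) $s$ is rational of degree at most $n$.

The substitution $f=(1+s)/(1-s)$, together with $z\mapsto1/z$, turns this into the problem of Byrnes, Georgiou and Lindquist [3].

Let $d\not\equiv0$ be a nonnegative trigonometric polynomial of degree at most $n$. Then there is exactly one pair of polynomials $\alpha,\beta$ of degree at most $n$, with $\alpha$ free of zeros in $\mathbb D$ and $\alpha(0)>0$, such that

$$\beta(z_j)=w_j\alpha(z_j)\ \text{ for all } j,\qquad |\alpha|^2-|\beta|^2=d\ \text{ on the unit circle}.\tag{1.1}$$

Every solution of (i)–(iii) arises in this way as $s=\beta/\alpha$, and the zeros of $d$ are called its *spectral zeros*. Existence was proved in [10]. Uniqueness was proved first for covariance extension in [5], and then in [11, 3].

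Computing the pair is another matter. For $d>0$ it is found in [3] by applying Newton's method to the dual of an entropy maximization. Each step requires a Hessian, a choice of step size and a spectral factorization, that is, a Riccati equation. Continuation methods were developed in [16] and extended to spectral zeros on the circle in [17]. They are also used to solve the nonstandard Riccati equation to which the problem is reduced in [7]. Newton's method with backtracking converges globally for a related multivariable problem [19]. The fixed-point iteration of Pavon and Ferrante [18] converges locally to the solution [9]. Baggio [1] proved that it converges globally to its set of fixed points, not all of which solve the problem. We know of no earlier global rate that is independent of $n$, and of no convergent scheme for the infinite-dimensional version of the problem in [4].

When all $w_j$ vanish, (1.1) *is* a spectral factorization. This suggests a question: **how many spectral factorizations does the general problem take?** We show that for $n\ge3$ no finite number is enough in general, but that the simplest infinite sequence,

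$$\beta_k(z_j)=w_j\alpha_k(z_j),\qquad |\alpha_{k+1}|^2=d+|\beta_k|^2,\tag{1.2}$$

always converges to the solution. If the solution has norm $\gamma<1$, as it does when $d>0$, we obtain a global geometric rate in which the degree, the nodes and the spectral zeros enter only through $\gamma$.

Several ingredients come from elsewhere. The quotient $\beta_k/\alpha_k$ is the interpolant of least $L^2$ norm with weight $|\alpha_k|^2$, a fact used by Karlsson and Lindquist [14]. Thus (1.2) is a reweighted least-squares method, related to Lawson's algorithm [15]. Inequality (5.2) below is the analogue of an energy estimate for such methods in Ene and Vladu [8, Lemma 4.3]. Relative entropy is a familiar Lyapunov function for multiplicative algorithms [6]. Kargin, Hajar, Malik and Hassibi [13] alternate a projection and a spectral factorization for a different criterion, whose optimum is irrational; convergence is left open there.

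Section 2 contains two examples, and Section 3 fixes notation. The main results are stated in Section 4, and convergence is proved in Section 5. Section 6 describes the procedure and extends it to matrix data. The remaining proofs are in the appendix.

## 2. Motivating examples

**Example 1: Sensitivity minimization.** In the first example of [3], the sensitivity function $S$ for the plant $1/(z-2)$ is to be bounded by $2.5$ and to have its spectral zero at $-0.9$. In our variables $s(0)=0.4$, $s(1/2)=0$ and $d=|1+0.9z|^2$. If $\alpha_k=x_k-y_kz$, then $\beta_k=0.4x_k(1-2z)$. Evaluating (1.2) at $z=-1$ and $z=1$ gives

$$x_{k+1}+y_{k+1}=\sqrt{0.01+1.44x_k^2},\qquad x_{k+1}-y_{k+1}=\sqrt{3.61+0.16x_k^2}.$$

Starting from $x_0=0$, the ratios $y_k/x_k$ are $-0.9,\ -0.234,\ -0.029,\ 0.065,\dots$. Their limit is $0.2006$ to four places, which recovers the design $S=(z-2)/(z-0.2006)$ of [3].

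**Example 2: Constant data.** Let $w_j=\gamma\in(0,1)$ for all $j$, so that $s\equiv\gamma$. Starting from $\alpha_0=0$, we get

$$|\alpha_k|^2=\frac{1-\gamma^{2k}}{1-\gamma^2}\,d .$$

The error decays exactly like $\gamma^{2k}$. Hence any rate for (1.2) in terms of $\gamma$ must deteriorate as $\gamma\to1$.

## 3. Preliminaries and notation

Integrals are taken over the unit circle with respect to $d\theta/2\pi$, and $\|\cdot\|$ is the $L^2$ norm. We write $H^p$ for the Hardy spaces of $\mathbb D$ and $N^+$ for the Smirnov class. Recall that $N^+\cap L^p=H^p$, and that $N^+$ is an algebra closed under division by outer functions.

We work in the setting of Sarason [20]. Let $B$ be a nonconstant inner function, let $\mathcal H(B)=H^2\ominus BH^2$, and let $P$ be the orthogonal projection onto $\mathcal H(B)$. A function $u\in H^2$ lies in $\mathcal H(B)$ if and only if $B\bar u\in zH^2$. Given $w\in H^\infty$, define

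$$Ta=P(wa),\qquad a\in\mathcal H(B).$$

The elements of $w+BH^\infty$ are called *interpolants*. We use two facts repeatedly.

(a) If $s$ is an interpolant, then $Ta=P(sa)$ for all $a\in\mathcal H(B)$.

(b) If $a\in\mathcal H(B)$ is outer and $Ta/a$ is bounded, then $Ta/a$ is an interpolant. Indeed, $(Ta-wa)/a\in BN^+\cap L^\infty$.

*Throughout, $\|T\|<1$, the function $\sigma\in\mathcal H(B)$ is outer with $\sigma(0)>0$, and $\Psi=|\sigma|^2$.*

To recover Section 1, let $B$ be the Blaschke product with zeros $z_0,\dots,z_n$, and put $\tau=\prod_j(1-\bar z_jz)$. Then $\mathcal H(B)$ consists of the functions $\alpha/\tau$ with $\deg\alpha\le n$, and $\Psi=d/|\tau|^2$. The operator $T$ multiplies the value at $z_j$ by $w_j$, and $\|T\|<1$ says that the Pick matrix is positive definite.

**Theorem 3.1** (Byrnes, Georgiou, Lindquist and Megretski [4]). *There is a unique outer $\hat a\in\mathcal H(B)$ with $\hat a(0)>0$ such that $|\hat a|^2-|T\hat a|^2=\Psi$ almost everywhere.*

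We put $\hat b=T\hat a$, $\hat s=\hat b/\hat a$ and $\hat Q=|\hat a|^2$. Then $\hat s$ is the desired interpolant, and

$$1-|\hat s|^2=\Psi/\hat Q.\tag{3.1}$$

Call $a\in\mathcal H(B)$ *admissible* if it is outer, $a(0)>0$ and $|a|^2\ge\Psi$.

**Lemma 3.2.** *For every $b\in\mathcal H(B)$ there is a unique admissible $a$ with $|a|^2=\Psi+|b|^2$.*

*Proof.* The right member and its logarithm are integrable, so it has a unique outer factor $a\in H^2$ with $a(0)>0$. Since $\sigma/a$ and $b/a$ lie in $H^\infty$, we have $B\bar a=(\sigma/a)B\bar\sigma+(b/a)B\bar b\in zH^2$. □

## 4. An iteration of spectral factorizations

Given any $a_0\in\mathcal H(B)$, define admissible functions $a_1,a_2,\dots$ by

$$|a_{k+1}|^2=\Psi+|Ta_k|^2.\tag{4.1}$$

Let $\varphi(x)=x-1-\log x$, which is nonnegative and vanishes only at $x=1$. For admissible $a$, with $Q=|a|^2$ and $s=Ta/a$, we measure the error by

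$$\Delta(a)=\int Q\,|s-\hat s|^2+\int\Psi\,\varphi(Q/\hat Q).\tag{4.2}$$

We write $Q_k,s_k,\Delta_k$ for the quantities belonging to $a_k$. Note that $\Delta_k\ge\int\Psi|s_k-\hat s|^2$.

**Theorem 4.1.** *For every $a_0\in\mathcal H(B)$, the sequence $\Delta_1,\Delta_2,\dots$ decreases to zero, and $a_k\to\hat a$ in $H^2$. If $a_0=0$, then*

$$\Delta_1\le\|\sigma\|^2\log\frac1{1-\|T\|^2}.$$

**Theorem 4.2.** *Suppose that $\gamma:=\|\hat s\|_\infty<1$, and put $\eta=1-\gamma^2$. Then, for every $a_0\in\mathcal H(B)$ and every $k\ge1$,*

$$\Delta_k\le\frac76\Big(1-\frac{\eta^2}{12}\Big)^{k-1}\Delta_1 .$$

Since $\|T\|\le\gamma$, the choice $a_0=0$ gives

$$\frac{\int\Psi|s_k-\hat s|^2}{\int\Psi}\le\frac76\Big(1-\frac{\eta^2}{12}\Big)^{k-1}\log\frac1\eta .$$

The right member depends on nothing but $\gamma$ and $k$.

In the rational case the asymptotic rate is better, and it can remain geometric when $\gamma=1$. Let $\mathcal S$ be the real linear span of the functions $|u|^2$, $u\in\mathcal H(B)$.

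**Proposition 4.3.** *Let $B$ be a finite Blaschke product, and suppose that $\hat a$ has no zero on the unit circle. Then*

$$\limsup_{k\to\infty}\|a_k-\hat a\|^{1/k}\le\mu:=\max_{0\ne R\in\mathcal S}\frac{\int|\hat s|^2R^2/\hat Q}{\int R^2/\hat Q}.$$

*Moreover, $\mu\le\|\hat s\|_\infty^2$, and $\mu<1$ even if $\Psi$ has zeros on the circle.*

Example 2 attains this bound. The next theorem shows that a limiting process cannot be avoided.

**Theorem 4.4.** *Let $n\ge3$, and let $z_0,\dots,z_n$ be distinct rational numbers in $(-1,1)$. Consider the real data $(w_0,\dots,w_n,d)$ with positive definite Pick matrix and with $d>0$ having real coefficients. There is a dense set of rational such data for which $\hat s$ is not defined over any field obtained from $\mathbb Q$ by finitely many adjunctions of radicals and of roots of polynomials of degree less than $2^n$.*

The stabilizing solution of an algebraic Riccati equation of order $r$ is obtained by linear algebra from the eigenvalues of a pencil of size $2r$. Hence, for these data, no finite procedure made up of arithmetic, radicals and Riccati equations of order less than $2^{n-1}$ computes $\hat s$. Spectral factorizations of degree $n$ are of this kind.

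Proposition 4.3 and Theorem 4.4 are proved in the appendix.

## 5. The convergence analysis

The error (4.2) involves the unknown solution. Up to a constant, however, it equals the functional

$$\mathbb F(a)=\|a\|^2-\|Ta\|^2-\int\Psi\log(Q/\Psi).$$

This is finite for admissible $a$, because $0\le\Psi\log(Q/\Psi)\le Q$.

**Lemma 5.1.** *For admissible $a$, we have $\Delta(a)=\mathbb F(a)-\mathbb F(\hat a)$.*

*Proof.* Since $Ta=P(\hat sa)$,

$$\int Q|\hat s|^2=\int Q|s|^2+\int Q|s-\hat s|^2.\tag{5.1}$$

By (3.1), it follows that $\|a\|^2-\|Ta\|^2=\int\Psi Q/\hat Q+\int Q|s-\hat s|^2$. Now subtract $\mathbb F(\hat a)=\int\Psi-\int\Psi\log(\hat Q/\Psi)$. □

**Lemma 5.2.** *Let $a,c\in\mathcal H(B)$, with $c$ outer. If $(a/c)\,Tc\;\overline{Ta}$ is integrable, then its integral is $\|Ta\|^2$.*

*Proof.* We have $aTc-cTa=a(Tc-wc)-c(Ta-wa)=Bh$ with $h\in H^1$. Therefore

$$(a/c)\,Tc\;\overline{Ta}-|Ta|^2=h\,(B\overline{Ta})/c .$$

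This function lies in $zN^+\cap L^1=zH^1$, so its integral is zero. □

**Proposition 5.3.** *For $k\ge1$, we have $\Delta_k-\Delta_{k+1}\ge\int\Psi\,\varphi(Q_k/Q_{k+1})$.*

*Proof.* Drop the index $k$, mark the next iterate by $+$, and put $b=Ta$ and $b_+=Ta_+$. As $|b|\le|a_+|$, Lemma 5.2 applies with $c=a_+$ and gives $\|b\|^2=\int b_+\,\bar b\,a/a_+$. Hence

$$2\|b\|^2\le\|b_+\|^2+\int|b|^2\frac{Q}{Q_+}=\|b_+\|^2+\|a\|^2-\int\Psi\frac Q{Q_+}.\tag{5.2}$$

Using $\|a_+\|^2=\int\Psi+\|b\|^2$, we obtain

$$\mathbb F(a)-\mathbb F(a_+)=\|a\|^2-2\|b\|^2+\|b_+\|^2-\int\Psi\Big(1+\log\frac Q{Q_+}\Big)\ge\int\Psi\,\varphi\Big(\frac Q{Q_+}\Big).\qquad\square$$

*Proof of Theorem 4.1.* Since $\|a_{k+1}\|^2\le\|\sigma\|^2+\|T\|^2\|a_k\|^2$, the iterates are bounded in $H^2$. Together with $Q_k\ge\Psi$, this makes the functions $\log Q_k$ uniformly integrable.

By Proposition 5.3, $\int\Psi\varphi(Q_{k-1}/Q_k)\to0$. As $\Psi>0$ almost everywhere, $\log(Q_{k-1}/Q_k)\to0$ in measure, and hence in $L^1$. The integral formula for outer functions now gives

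$$a_{k-1}/a_k\to1\quad\text{pointwise in }\mathbb D.\tag{5.3}$$

The functions $g_k=Ta_{k-1}/a_k$ lie in the unit ball of $H^\infty$ and satisfy $1-|g_k|^2=\Psi/Q_k$. We claim that each weak-star cluster point $g$ of this sequence is an interpolant. Pass to a subsequence along which $g_k\to g$ weak-star and $a_k\to a$ weakly. By (5.3), also $a_{k-1}\to a$ weakly, so $ga=Ta$. The inequality $|\sigma|\le|a_k|$ holds in $\mathbb D$ and passes to the limit. Thus $\sigma/a\in H^\infty$, so $a$ is outer, and fact (b) proves the claim. By fact (a), it follows that

$$\langle(\hat s-g_k)\hat a,\hat b\rangle\to0.\tag{5.4}$$

From (3.1) and $\log x\le x-1$ we get the pointwise bound

$$\Psi\log\frac{\hat Q}{Q_k}\le\hat Q\,(|\hat s|^2-|g_k|^2)\le2\operatorname{Re}\big[(\hat s-g_k)\,\hat a\,\overline{\hat b}\,\big].$$

On the other hand, Lemma 5.1 gives

$$\Delta_k=\|a_k\|^2-\|a_{k+1}\|^2+\int\Psi\log(\hat Q/Q_k).$$

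By (5.4), the upper limit of the integral is at most zero. The lower limit of $\|a_k\|^2-\|a_{k+1}\|^2$ is also at most zero, since the norms are nonnegative. As $\Delta_k$ is nonincreasing, $\Delta_k\to0$.

Consequently $\log Q_k\to\log\hat Q$ in measure, and hence in $L^1$. So $u_k=a_k-\hat a$ tends to zero pointwise in $\mathbb D$, and therefore weakly. The identity $\|a_{k+1}\|^2-\|\hat a\|^2=\|Ta_k\|^2-\|T\hat a\|^2$ then becomes

$$\|u_{k+1}\|^2=\|Tu_k\|^2+o(1).$$

Since $\|T\|<1$, this forces $\|u_k\|\to0$.

Finally, if $a_0=0$, then $a_1=\sigma$. By Lemma 5.1 and Jensen's inequality,

$$\Delta_1\le\int\Psi\log(\hat Q/\Psi)\le\|\sigma\|^2\log(\|\hat a\|^2/\|\sigma\|^2).$$

It remains to note that $\|\sigma\|^2\ge(1-\|T\|^2)\|\hat a\|^2$. □

To obtain a rate, we combine $\Delta$ with the relative entropy

$$D(a)=\int\hat Q\,\varphi(Q/\hat Q).$$

*Proof of Theorem 4.2.* Keep the notation of the proof of Proposition 5.3, and put

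$$X=Q/\hat Q,\qquad e=|s-\hat s|,\qquad\rho=Q_+/Q=|s|^2+\Psi/Q .$$

By (3.1), $\eta\hat Q\le\Psi\le Q$. In particular, $X\ge\eta$ and $\hat a/a$ is bounded. Lemma 5.2, applied to the pair $(\hat a,a)$, gives the companion of (5.1),

$$\int\hat Q|s|^2=\int\hat Q|\hat s|^2+\int\hat Qe^2.$$

Since $1-\rho=|\hat s|^2-|s|^2+\Psi/\hat Q-\Psi/Q$, these two identities yield

$$\int(1-\rho)(Q-\hat Q)=\int(Q+\hat Q)e^2+\int\Psi\,(X+X^{-1}-2).\tag{5.5}$$

Now $X+X^{-1}-2=\varphi(X)+\varphi(1/X)$, and $\varphi(\rho X)-\varphi(X)=\varphi(\rho)+(\rho-1)(X-1)$. Therefore

$$D_+-D\le\int\hat Q\varphi(\rho)-\int(Q+\hat Q)e^2-\int\Psi\varphi(X).\tag{5.6}$$

We next show that, pointwise,

$$\varphi(\rho)\le(1+X/2)\,e^2+(6/\eta)\,\varphi(1/\rho).\tag{5.7}$$

The function $3\varphi(1/\rho)-\varphi(\rho)$ vanishes at $\rho=1$ and has derivative $(1-1/\rho)(3/\rho-1)$. It is therefore nonnegative for $\rho\le3$, which settles that case. If $\rho>3$, then $\varphi(1/\rho)>1/3$, while

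$$\varphi(\rho)\le\rho-1\le|s|^2\le(1+\eta/2)e^2+(1+2/\eta)\gamma^2\le(1+X/2)e^2+2/\eta .$$

This proves (5.7).

Put $C=6/\eta^2$. Insert (5.7) into (5.6), and use $\hat Q\le\Psi/\eta$ and Proposition 5.3. The result is

$$(D+C\Delta)-(D_++C\Delta_+)\ge\frac12\int Qe^2+\int\Psi\varphi(X)\ge\frac\Delta2+\frac{\eta D}2\ge\frac{\eta^2}{12}(D+C\Delta).$$

Since $0\le D\le\Delta/\eta\le C\Delta/6$, the theorem follows. □

## 6. Computational procedure

For the problem of Section 1, start with $\alpha_0=0$ and repeat two steps.

*Step 1.* Find the polynomial $\beta_k$ of degree at most $n$ that takes the values $w_j\alpha_k(z_j)$ at the nodes.

*Step 2.* Let $\alpha_{k+1}$ be the outer spectral factor of $d+|\beta_k|^2$.

The function to be factored is nonnegative by construction, so neither a positivity test nor a step size is needed. For $k\ge1$, each cycle produces two approximants of degree at most $n$. The quotient $\beta_k/\alpha_k$ satisfies the interpolation conditions exactly. The quotient $\beta_k/\alpha_{k+1}$ is bounded by one and satisfies the second equation of (1.1) exactly. Its interpolation errors $w_j(\alpha_k(z_j)/\alpha_{k+1}(z_j)-1)$ provide a stopping rule.

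We turn to matrix data with a scalar weight $\Psi$, the class considered in positive-real form in [2]. Here we let left and right factorizations alternate. Let $w$ be a $p\times p$ matrix over $H^\infty$, let $P$ act entrywise, and put $A_0=\sigma I$. Define outer matrix functions $\tilde A_k$ and $A_{k+1}$ by

$$
\begin{aligned}
N_k&=P(wA_k), & \tilde A_k^*\tilde A_k&=\Psi I+N_kN_k^*,\\
\tilde N_k&=P(\tilde A_kw), & A_{k+1}A_{k+1}^*&=\Psi I+\tilde N_k^*\tilde N_k .
\end{aligned}\tag{6.1}
$$

The factors are determined up to unitary constants, which do not affect $S_k=N_kA_k^{-1}$. We write $|\cdot|_F$ for the Frobenius norm.

**Theorem 6.1.** *Let $B$ be a finite Blaschke product, let $\|w\|_\infty<1$, and let $\Psi>0$ on the unit circle. There is a unique $\hat S\in w+BH^\infty$ of the form $\hat N\hat A^{-1}$, where $\hat A$ is outer, $\hat A$ and $\hat N$ have entries in $\mathcal H(B)$, and $\hat A^*\hat A-\hat N^*\hat N=\Psi I$. Moreover, $\eta:=1-\|\hat S\|_\infty^2$ is positive, and*

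$$\int\Psi\,|S_k-\hat S|_F^2\le p\,\|\sigma\|^2\Big(1-\frac{\eta^4}{10^4\,p}\Big)^{2k}\log\frac1\eta .$$

The new assertion here is the convergence estimate. The proof, given in the appendix, also yields existence and uniqueness.

## 7. Conclusions

For $n\ge3$, assigning spectral zeros cannot in general be reduced to finitely many Riccati equations of order less than $2^{n-1}$. The interpolant is nevertheless the limit of a sequence of spectral factorizations of degree $n$. When its norm $\gamma$ is less than one, the number needed for a given relative weighted accuracy is bounded in terms of $\gamma$ and that accuracy alone.

Our bounds count exact factorizations and do not address rounding. We do not know whether $\eta^2$ in Theorem 4.2 can be replaced by a constant multiple of $\eta$, which by Example 2 would be the best possible order.

## Appendix A. Deferred proofs

*Proof of Proposition 4.3.* Let $B$ have degree $n+1$, so that $\dim\mathcal S=2n+1$. For $u\in\mathcal H(B)$, put $R_u=2\operatorname{Re}(\overline{\hat a}u)$. If $R_u=0$, then $u/\hat a$ is an imaginary constant. By a count of dimensions, $u\mapsto R_u$ maps onto $\mathcal S$. The inverse function theorem then shows that the outer factor $a$ depends smoothly on $Q\in\mathcal S$ near $\hat Q$. The derivative $K$ of the map $Q\mapsto\Psi+|Ta|^2$ at $\hat Q$ is given by

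$$KR_u=2\operatorname{Re}\big(\overline{\hat b}\,Tu\big)=|\hat s|^2R_u+2\operatorname{Re}\big(\overline{\hat b}\,e_u\big),\qquad e_u:=Tu-\hat su\in BH^2 .$$

Since $R_v/\hat Q=v/\hat a+\overline{v/\hat a}$,

$$\int\overline{\hat b}\,e_uR_v/\hat Q=\langle e_uv/\hat a,\hat b\rangle+\langle e_u,\hat sv\rangle=-\langle e_u,e_v\rangle.\tag{A.1}$$

Consequently

$$\int(KR_u)R_v/\hat Q=\int|\hat s|^2R_uR_v/\hat Q-2\operatorname{Re}\langle e_u,e_v\rangle ,$$

so $K$ is self-adjoint for the weight $1/\hat Q$.

Taking $v=u$ in (A.1) and applying the Cauchy–Schwarz inequality, we get $\|e_u\|^2\le\int|\hat s|^2R_u^2/\hat Q$. Hence $K$ has norm at most $\mu$. Clearly $\mu\le\|\hat s\|^2_\infty$. Also $\mu<1$, because $|\hat s|<1$ almost everywhere and $\mathcal S$ is finite-dimensional. Since $Q_k\to\hat Q$ by Theorem 4.1, the stated rate follows. □

*Proof of Theorem 4.4.* We first complexify (1.1). Let $\mathbf w\in\mathbb C^{n+1}$, and let $\alpha$ be a complex polynomial of degree at most $n$. Let $\beta=L_{\mathbf w}\alpha$ be the polynomial of degree at most $n$ with values $w_j\alpha(z_j)$. Consider the equation

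$$F_{\mathbf w}(\alpha):=\alpha(z)\alpha(1/z)-\beta(z)\beta(1/z)=d(z),\tag{A.2}$$

where $d(z)=d(1/z)$ is a complex Laurent polynomial of degree at most $n$. Solutions are counted up to sign.

Since $F_0$ vanishes only at $0$, we have $\|F_{\mathbf w}(\alpha)\|\ge c\|\alpha\|^2$ for some $c>0$ and all small $\mathbf w$. Thus solutions cannot escape to infinity while $\mathbf w$ is small.

Suppose that $\mathbf w=0$ and that $d$ has $2n$ distinct zeros in $\mathbb C\setminus\{0\}$. A solution then amounts to a choice of one zero from each reciprocal pair, so the solutions are the $2^n$ vertices of a cube. They are nondegenerate, since $\alpha(z)$ and $z^n\alpha(1/z)$ are coprime. The count therefore persists for nearby data, and (A.2) has $2^n$ solutions for generic $(\mathbf w,d)$. Let $G$ be their monodromy group. We show that $G$ is the full symmetric group.

Take $d_0=(1-z)(1-1/z)d_1$, where $d_1$ has degree $n-1$ and $2n-2$ distinct zeros, necessarily different from $\pm1$. The equation $F_0(\alpha)=d_0$ has $2^{n-1}$ solutions $\alpha_I=(1-z)\kappa_I$, where $\kappa_I$ runs through the factors with $\kappa_I(z)\kappa_I(1/z)=d_1$.

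A polynomial $u$ lies in the kernel of the differential of $F_0$ at $\alpha_I$ precisely when $h=u/\alpha_I$ satisfies $h(z)+h(1/z)=0$. Such an $h$ can have a pole only at $1$. The kernel is therefore spanned by $(1+z)\kappa_I$, which does not vanish at $1$. The range is then the hyperplane $\{d:d(1)=0\}$, which is complementary to the constants.

Put $\mathbf w=t\mathbf v$. By the implicit function theorem, the conditions

$$F_{t\mathbf v}(\alpha)-d_0\ \text{ is a constant }\epsilon,\qquad\alpha(1)=x$$

determine $\alpha$ near $\alpha_I$ as a holomorphic function of $(x,t^2)$ near the origin. Evaluation at $z=1$ gives

$$\epsilon=x^2-t^2(L_{\mathbf v}\alpha)(1)^2 .$$

For small $t$, the solutions near $\alpha_I$ thus form a two-sheeted cover of a fixed small disc $|\epsilon|\le\epsilon_0$. These covers account for all solutions. The cover with index $I$ has a single critical point, at $x=O(t^2)$, with critical value

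$$\epsilon_I=-t^2(L_{\mathbf v}\alpha_I)(1)^2+O(t^4).$$

No Lagrange basis polynomial vanishes at $1$, so every linear functional of $\alpha$ has the form $(L_{\mathbf v}\alpha)(1)$. Choose $\mathbf v$ so that this functional vanishes at none of the polynomials $\alpha_I\pm\alpha_J$, $I\ne J$. The values $\epsilon_I$ are then distinct for small $t\ne0$, and a loop around $\epsilon_I$ alone transposes exactly two solutions.

Now follow these two solutions back to $t=0$ at $\epsilon=\epsilon_0$. They differ only in which of the two zeros of $d_0+\epsilon_0$ near $1$ they contain. Hence $G$ contains the transposition along every edge of the cube in one direction. Loops with $\mathbf w=0$ that permute the reciprocal pairs act as automorphisms of the cube, and they permute the directions transitively. So $G$ contains all edge transpositions. As the cube is connected, $G=\mathfrak S_{2^n}$.

The monodromy group is the Galois group of the generic fibre over $\mathbb C(\mathbf w,d)$ [12]. Since (A.2) is defined over $\mathbb Q$, the Galois group over $\mathbb Q(\mathbf w,d)$ is also $\mathfrak S_{2^n}$. By Hilbert's irreducibility theorem [21, Chapter 3], the rational points at which the fibre has this same Galois group are dense among the real points. Fix such a point with positive definite Pick matrix and $d>0$. By uniqueness, the solution $\hat\alpha$ of (1.1) has real coefficients, so it solves (A.2).

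Suppose that $\hat s$ were defined over a field of the stated kind. We may enlarge each adjunction to a splitting field. We have

$$\hat\alpha(z)\hat\alpha(1/z)=\frac{d(z)}{1-\hat s(z)\hat s(1/z)},$$

and $2n<2^n$. So two further adjunctions, of the zeros of this Laurent polynomial and of a square root, yield a field containing the coefficients of $\hat\alpha$.

At each adjunction, the Galois group of the fibre is replaced by a normal subgroup. The quotient is either solvable or of order at most $(2^n-1)!<(2^n)!/2$. Since the alternating group $\mathfrak A_{2^n}$ is simple and nonabelian, it survives every step. But it fixes no solution, whereas the final group fixes $\pm\hat\alpha$. This is a contradiction. □

*Proof of Theorem 6.1.* Transposition exchanges the two lines of (6.1), with $w$ replaced by its transpose. It therefore suffices to analyze the first line, and we drop the index $k$. Since

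$$B\tilde A^*=(\sigma B\bar\sigma I+N\,BN^*)\tilde A^{-1}\in zH^2,$$

the entries of $\tilde A$ lie in $\mathcal H(B)$. Put

$$W=AA^*,\qquad\tilde W=\tilde A^*\tilde A,\qquad R=S^*S+\Psi W^{-1},\qquad Z=\tilde A^{-*}NA^*.$$

Define $\mathbb F=\|A\|^2-\|N\|^2-\int\Psi\log\det(W/\Psi)$, and define $\tilde{\mathbb F}$ in the same way from $\tilde A,\tilde N,\tilde W$.

*Descent.* The function $\tilde S=\tilde A^{-1}\tilde N$ is an interpolant, so $\|N\|^2=\langle\tilde SA,N\rangle=\langle\tilde N,Z\rangle$. We also have

$$N^*\tilde W^{-1}N=I-\Psi(\Psi I+N^*N)^{-1},\qquad\Psi I+N^*N=A^*RA.$$

Hence $\|Z\|^2=\|A\|^2-\int\Psi\operatorname{tr}R^{-1}$ and $\det\tilde W=\det R\,\det W$. Together with $\|\tilde A\|^2=p\|\sigma\|^2+\|N\|^2$, these relations give

$$\mathbb F-\tilde{\mathbb F}=\int\Psi\operatorname{tr}\varphi(R^{-1})+\|\tilde N-Z\|^2.\tag{A.3}$$

*Existence and uniqueness.* The iterates are bounded because $\|w\|_\infty<1$. So $\mathbb F$ is bounded below along the iteration, and the right member of (A.3) tends to zero. Take a cluster point of the pairs $(A_k,\tilde A_k)$. Its components are outer, because $\sigma A_k^{-1}$ and $\sigma\tilde A_k^{-1}$ are contractive in the closed disc.

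At the cluster point, $R=I$ and $\tilde N=Z$. The first equation says that $A^*A-N^*N=\Psi I$, or equivalently $W=\Psi(I-S^*S)^{-1}$. In particular, $\|S\|_\infty<1$ and $\tilde W=\Psi(I-SS^*)^{-1}$. The second equation gives $\tilde S=\tilde W^{-1}SW=S$. Thus one and the same interpolant solves the problem and its transposed version, and $\mathbb F=\tilde{\mathbb F}$ there. We mark the quantities at this point by hats.

For an arbitrary iterate, put $E=S-\hat S$ and $X=\hat W^{-1/2}W\hat W^{-1/2}$, and let

$$\chi=\operatorname{tr}(X+X^{-1}-2I)=|\hat W^{-1/2}(W-\hat W)W^{-1/2}|_F^2\ \ge\ \operatorname{tr}\varphi(X).$$

We have $N=P(\hat SA)$ and $\hat N=P(S\hat A)$. The computations of Lemma 5.1 and (5.5) therefore give

$$\Delta:=\mathbb F-\hat{\mathbb F}=\int\operatorname{tr}EWE^*+\int\Psi\operatorname{tr}\varphi(X),\tag{A.4}$$

$$\int\operatorname{tr}(I-R)(W-\hat W)=\int\operatorname{tr}E(W+\hat W)E^*+\int\Psi\chi.\tag{A.5}$$

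Identity (A.4) holds equally for two solutions, taken in either order, and this proves uniqueness.

*A pointwise estimate.* Fix a point of the circle and divide all weights by $\Psi$. Then $I\le\hat W\le\eta^{-1}I$ and $W\ge I$. Put $x=\operatorname{tr}W$, $\tilde x=\operatorname{tr}\tilde W=\operatorname{tr}RW$, $M=8p/\eta$ and $C=2430p/\eta^4$. We claim that

$$\omega:=\min(x,M)-\min(\tilde x,M)+\operatorname{tr}(R-I)\hat W$$

satisfies

$$\omega\le C\operatorname{tr}\varphi(R^{-1})+\tfrac12\chi+\operatorname{tr}E(\hat W+\tfrac12W)E^*.\tag{A.6}$$

Let $\delta$ be the operator norm of $R-I$, and note that $\varphi(1/r)\ge(r-1)^2/3$ for $|r-1|\le1/9$. There are three cases.

1. Suppose that $\delta\le\eta/9$ and $x\ge M/2$. Then $\omega\le\delta M+\delta p/\eta\le p$, whereas $\chi\ge\eta x-2p\ge2p$.

2. Suppose that $\delta\le\eta/9$ and $x<M/2$. Then $\tilde x\le M$, so $\omega=\operatorname{tr}(I-R)(W-\hat W)$. Also $\chi\ge\eta^2|W-\hat W|_F^2/(4p)$. Hence
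$$\omega\le\tfrac12\chi+2p\eta^{-2}|R-I|_F^2\le\tfrac12\chi+6p\eta^{-2}\operatorname{tr}\varphi(R^{-1}).$$

3. Suppose that $\delta>\eta/9$. Then $\operatorname{tr}\varphi(R^{-1})\ge\eta^2/243$. Since $R-I\le S^*S$ and $\eta\hat W\le W$,
$$\omega\le M+(1+\tfrac\eta2)\operatorname{tr}E\hat WE^*+(1+\tfrac2\eta)(1-\eta)\tfrac p\eta\le\operatorname{tr}E(\hat W+\tfrac12W)E^*+10p\eta^{-2}.$$

In each case (A.6) follows.

*The rate.* Let $V=\int\Psi\max(x-M,0)$, define $\tilde V$ likewise from $\tilde x$, and put $\tilde\Delta=\tilde{\mathbb F}-\hat{\mathbb F}$. The left member of (A.5) equals $V-\tilde V+\int\Psi\omega$. Therefore (A.3)–(A.6) give

$$\tfrac12\Delta\le(V+C\Delta)-(\tilde V+C\tilde\Delta).$$

From $\varphi(y)\ge y/2-1$ we get $\operatorname{tr}\varphi(X)\ge\eta x/2-p$, and hence $V\le2\Delta/\eta\le C\Delta$. Each line of (6.1) thus multiplies $V+C\Delta$ by at most $1-1/(4C)$, and $4C\le10^4p/\eta^4$.

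At $A_0=\sigma I$ we have $V=0$ and

$$\Delta\le\int\Psi\log\det(\hat W/\Psi)\le p\|\sigma\|^2\log(1/\eta).$$

Since $W\ge\Psi I$, the estimate of the theorem follows from (A.4). □
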